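# RAP: Refreshed Activation Probes and the Memory Cost of Preconditioned Zeroth-Order Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward activations can precondition zeroth-order (ZO) optimization, but the resulting geometry must be stored. The PAMS method keeps about $nr$ numbers to damp $r$ directions of an $m\times n$ layer. We ask how much storage is needed. We study the PAMS update on a least-squares layer, let its perturbation covariance be decoded from shared randomness and any $s$-bit summary of the activations, and allow any step sizes chosen without loss values. For the activation second moment $\Sigma$, define $\rho$ by $\frac12\log_2\det(I+\Sigma/\rho)=s$ and put $\mathcal T(s)=\operatorname{tr}\big(\rho\Sigma(\Sigma+\rho I)^{-1}\big)$. To reduce the loss twentyfold, $O\big(m(n+\mathcal T(s)/\lambda_n)\big)$ iterations suffice, and for $m\ge4$,
$$\Omega\Big(m\min\big\{n+\mathcal T\big(s+\log_2(m^2n)\big)/\lambda_{\rm med},\ mn\big\}\Big)$$
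are necessary. Here $\lambda_n$ and $\lambda_{\rm med}$ are the smallest and median eigenvalues of $\Sigma$. When $\lambda_{\rm med}=O(\lambda_n)$ and $\mathcal T(s)=O(mn\lambda_n)$, the bounds match up to a constant factor in iterations and an additive logarithm in bits. For a geometry that stays fixed during the run, the same tradeoff holds with the bits multiplied by $\Theta(n)$. We also give a polynomial-time online sampler whose state is $r$ times a logarithmic factor, with a nonconvex guarantee for networks whose activation geometry is stable and controls their smoothness.

**Index Terms:** Zeroth-order optimization, preconditioning, memory lower bounds

## I. Introduction

Zeroth-order fine-tuning is attractive because it needs almost no optimizer state. An isotropic perturbation can be regenerated from a seed, so two loss evaluations and an update fit in the memory used for inference [2]. Isotropic perturbations are slow, however, when a few activation directions carry most of the curvature. PAMS [1] tracks $r$ such directions and shrinks the perturbation along them. Its state has $O(nr)$ numbers per layer, compared with $O(n^2)$ for a dense second-moment matrix. This leaves a basic question: how many bits does a given speed-up require?

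Describing $r$ directions in $\mathbb R^n$ takes about $nr$ numbers, so PAMS appears optimal. But an iteration does not need a description of the stiff directions. It needs one input direction that nearly avoids them, and avoiding $r$ directions imposes only $r$ constraints. Since the layer has $m$ outputs, that direction stays useful for about $m$ iterations. We call the method built on this observation Refreshed Activation Probes (RAP).

The paper makes four contributions.

1. **A lower bound for every encoding and schedule.** For the PAMS update on least squares, we bound the speed of every method whose covariance is decoded from $s$ bits. The bits and step sizes may depend arbitrarily on the activations, but not on loss values (Theorem VI.3).
2. **A matching construction.** Storing the index of one random vector attains the bound, up to an additive logarithm in $s$, when $\lambda_{\rm med}=O(\lambda_n)$ and $\mathcal T(s)=O(mn\lambda_n)$. Finding the index takes time exponential in $s$ (Theorem V.2).
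3. **The origin of the factor $n$.** In the same model and regime, the bit requirement grows by a factor of order $n$ if the covariance is frozen, or if it spreads its variance over a constant fraction of all directions at once.
4. **An efficient online sampler.** A vector of $3r+3$ small integers and one accumulator replace the $n\times r$ basis. The guarantee covers multilayer nonconvex objectives under activation-metric smoothness and noise bounds and stable activation statistics (Theorem V.3).

As an illustration, take an $n\times n$ layer with $\sqrt n$ activation eigenvalues equal to $n$ and the rest equal to $1$. In our model, the optimal $O(n^2)$ iteration count requires exactly $(\frac14+o(1))\sqrt n\log_2n$ bits. A frozen geometry requires $\Theta(n^{3/2}\log n)$ bits.

## II. Related Work

Malladi et al. [2] introduced MeZO and the convention, which we follow, that randomness regenerated from a seed is free. Chen et al. [3] proposed LOZO, which holds a random low-rank factor fixed for several iterations. RAP borrows this lazy schedule. AGZO [4], ZO-Act [5], AIM-ZO [6] and PAMS [1] derive the perturbation from activations and store an explicit basis, which costs $n$ numbers even at rank one. RAP stores no vector of length $n$.

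Randomized linear algebra offers ways to avoid an explicit basis. Dereziński and Rebrova [7] showed that sketch-and-project with a sketch of size $O(r)$ removes the effect of $r$ leading eigenvalues. This is the closest earlier construction, and it solves a system with order $r^2$ entries. Balabanov et al. [8] apply deflation implicitly through a random sketch. Our online method samples from the sketched system without forming it. Its sketch estimate adapts the Gaussian calculation of Halko et al. [9], and its sampler is a rounded stochastic Langevin recursion [11], [12]. Our index construction uses rejection sampling against shared randomness, as in Harsha et al. [10].

On the side of lower bounds, Marsden et al. [13] showed that producing many vectors orthogonal to a random matrix needs much memory. A recent analysis of linear regression [14] bounds the bits needed to encode one preconditioner under a Haar-random eigenbasis. Our counting argument is of the same kind, but it covers geometries that change at every iteration and identifies the log-determinant with its leading constant. Song et al. [15] characterize the mean-square stability of two-point methods, and Guillaume and Chhor [16] prove a lower bound for constant-step ZO-SGD. We allow arbitrary schedules, including unstable steps, with noncommuting covariances.

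## III. Preliminaries

### A. Problem Setup and Notation

For $B\succeq0$, write $\|x\|_B^2=x^\top Bx$ for vectors and $\|G\|_B^2=\operatorname{tr}(GBG^\top)$ for matrices. A *least-squares layer* has weights $W\in\mathbb R^{m\times n}$, fixed activations $A\in\mathbb R^{n\times b}$, and loss
$$\mathcal L(W)=\tfrac1{2b}\|(W-W^\star)A\|_F^2=\tfrac12\|W-W^\star\|_\Sigma^2,\qquad \Sigma=\tfrac1bAA^\top\succ0 .$$
The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_n$. We set $\lambda_{\rm med}=\lambda_{\lfloor n/2\rfloor+1}$ and $\operatorname{tail}_r(\Sigma)=\sum_{i>r}\lambda_i$. For real $s>0$, define $\rho_s$ and the *residual trace* $\mathcal T(s)$ by
$$\frac12\log_2\det\Big(I+\frac{\Sigma}{\rho_s}\Big)=s,\qquad \mathcal T(s)=\sum_{i=1}^n\frac{\lambda_i\rho_s}{\lambda_i+\rho_s}.\tag{1}$$
The function $\mathcal T$ decreases from $\operatorname{tr}\Sigma$ to $0$, and $\mathcal T(s)\le n\rho_s$.

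### B. Methods with $s$ Bits of Geometry

Starting from $W_0=0$, we use the update of [1]:
$$\Delta_t=R_tP_t^{1/2},\qquad W_{t+1}=W_t-\eta_t\,\frac{\mathcal L(W_t+\varepsilon\Delta_t)-\mathcal L(W_t-\varepsilon\Delta_t)}{2\varepsilon}\,\Delta_t .\tag{2}$$
The $R_t\in\mathbb R^{m\times n}$ are independent standard Gaussian matrices. An *$s$-bit method* also has a public random tape, independent of the instance and of all $R_t$, and obeys two rules.

- Its state in $\{0,1\}^s$ at time $t$ and its step size $\eta_t\ge0$ are arbitrary measurable functions of $A$, $t$ and the tape.
- The matrix $P_t\succeq0$ is a measurable function of the current state, $t$ and the tape.

Thus $s$ counts the information needed to reproduce the perturbation after the activations have been released. Scratch space is not counted. Isotropic descent has $s=0$, and PAMS with $w$-bit numbers has $s=w(n+1)r$. A method is *frozen* if $P_t$ does not change during the run.

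A method may be designed for a known spectrum. It *solves* that spectrum in $T$ iterations if $\mathbb E\mathcal L(W_T)\le\mathcal L(W_0)/20$ on every least-squares layer with that spectrum.

### C. Moments of the Two-Point Update

Put $F_t=(W_t-W^\star)\Sigma^{1/2}$ and $K_t=\eta_t\Sigma^{1/2}P_t\Sigma^{1/2}$. Central differences are exact on quadratics, so (2) reads $F_{t+1}=F_t-\langle F_t,D_t\rangle D_t$, where $D_t$ has independent $\mathcal N(0,K_t)$ rows. Conditioning on $A$ and the tape fixes every $K_t$. The Gaussian fourth-moment formula then shows that $V_t=\mathbb E[F_t^\top F_t\mid A,\text{tape}]$ satisfies $V_{t+1}=\mathcal S_{K_t}(V_t)$, where
$$\mathcal S_K(V)=(I-K)V(I-K)+KVK+m\operatorname{tr}(KV)\,K.\tag{3}$$
The map $\mathcal S_K$ preserves the semidefinite order, and the conditional expected loss is $\frac12\operatorname{tr}V_t$.

For general losses we use Lemmas IV.1, V.1 and V.2 of [1] with identity covariance. Suppose sample losses on $\mathbb R^N$ are $M_0$-smooth, and their gradients at a point have mean $g$ and variance at most $\sigma^2$. The antithetic estimator $\hat g$ with a standard Gaussian direction then satisfies
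$$\|\mathbb E\hat g-g\|\le M_0\varepsilon\sqrt N,\qquad \mathbb E\|\hat g\|^2\le2(N+2)(\|g\|^2+\sigma^2)+\tfrac{15}2M_0^2N^3\varepsilon^2.\tag{4}$$

## IV. Refreshed Activation Probes

### A. Rank-One Perturbation Geometry

Consider $L$ layers $W_l\in\mathbb R^{m_l\times n_l}$, and let $N=\sum_lm_l$. RAP runs in epochs. An epoch first draws one *probe* $u_l\in\mathbb R^{n_l}$ for each layer. It then makes $N$ antithetic updates, each on a fresh mini-batch, perturbing all layers jointly by
$$\Delta_l=z_lu_l^\top,\qquad z_l\sim\mathcal N(0,I_{m_l})\ \text{fresh at every update}.$$
For one layer this is (2) with $P_t=uu^\top$. A good probe has $\|u\|_\Sigma\le1$, which keeps the updates stable, and large $\mathbb E\,uu^\top$, which ensures progress across epochs. We give two ways to draw one.

### B. Probe Selection by Index

Fix an integer $s\ge1$ and let $P=\rho_s(\Sigma+\rho_sI)^{-1}$, so that $\operatorname{tr}(P\Sigma)=\mathcal T(s)$. Read $2^s-1$ fresh candidates $g_i\sim\mathcal N(0,I_n)$ from the tape, and accept each with probability $\exp(-\|g_i\|_\Sigma^2/(2\rho_s))$. If the first accepted candidate has $\|g_i\|_\Sigma^2\le6\mathcal T(s)$, store $i$ and use $u=g_i/\sqrt{6\mathcal T(s)}$. In all other cases store $0$ and use $u=0$.

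**Lemma IV.1 (Index probe).** *This probe occupies $s$ bits and satisfies $\|u\|_\Sigma\le1$ and $\mathbb E\,uu^\top\succeq P/(24\mathcal T(s))$.*

*Proof.* Each candidate is accepted with probability $\det(I+\Sigma/\rho_s)^{-1/2}=2^{-s}$. Since $(1-2^{-s})^{2^s-1}\le\frac12$, some candidate is accepted with probability at least $\frac12$. Conditionally on this event, the first accepted candidate $g$ has law $\mathcal N(0,P)$. Writing $\mathcal T=\mathcal T(s)$, we have
$$\mathbb E\big[gg^\top\|g\|_\Sigma^2\big]=\mathcal TP+2P\Sigma P\preceq3\mathcal TP .$$
The inequality $\mathbf 1\{x\le6\mathcal T\}\ge1-x/(6\mathcal T)$ gives $\mathbb E[gg^\top\mathbf 1\{\|g\|_\Sigma^2\le6\mathcal T\}]\succeq P/2$. Multiplying by $\frac12\cdot\frac1{6\mathcal T}$ proves the claim. ∎

### C. Online Probe Sampling

The second sampler runs in polynomial time and sees only mini-batches. Let $\hat\Sigma_j=\frac1bA_jA_j^\top$ be i.i.d. batch second moments at fixed weights. Suppose that, for known $1\le r<n$, $\tau>0$ and $\chi,\gamma\ge1$,
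$$\chi^{-1}\Sigma\preceq\mathbb E\hat\Sigma_j\preceq\Sigma,\qquad \operatorname{tail}_r(\Sigma)\le\tau,\qquad \operatorname{tr}\hat\Sigma_j\le\gamma\tau\ \text{ almost surely}.\tag{5}$$
For $\delta\in(0,\frac12]$, set
$$k=3r+3,\qquad J=\big\lceil16\gamma\big(k+\ln(\gamma/\delta)\big)\big\rceil,\qquad J'=\lceil8J\ln(1/\delta)\rceil .$$
Below, $\operatorname{round}$ rounds each coordinate independently and without bias to a neighboring integer.

> **Algorithm 1: Online probe for one layer**
>
> 1. Let $S\in\mathbb R^{n\times k}$ be a fresh standard Gaussian matrix on the tape. Set $x=0\in\mathbb Z^k$. For pass $j$, write
> $$B_j=\frac{S^\top\hat\Sigma_jS}{J\tau},\qquad H_j=B_j\mathbf 1\{\operatorname{tr}B_j\le\tfrac12\}+\frac IJ .$$
> 2. In each of $J$ forward passes, set $x\leftarrow\operatorname{round}\big((I-H_j)x\big)+\zeta_j$, with $\zeta_j$ uniform on $\{\pm1\}^k$.
> 3. Over $J'$ further passes, accumulate $\hat c=1+\frac1{J'}\sum_j\big\lceil x^\top(B_j+I/J)x\big\rceil$. If this exceeds $75\chi\gamma k^2$, abort and return $u=0$.
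> 4. Return $u=Sx/\sqrt{2\chi J\tau\hat c}$, represented by $x$ and $\hat c$.

**Lemma IV.2 (Online probe).** *Under (5), Algorithm 1 carries $O(r\log J+\log\chi)$ bits between passes. Its output has $\|u\|_\Sigma\le1$ with probability at least $1-2\delta$, and always if the batch is deterministic. Moreover, $\tilde u=u/\max\{1,\|u\|_\Sigma\}$ satisfies*
$$\mathbb E\,\tilde u\tilde u^\top\succeq\frac1{60\chi k}\Big(\Sigma+\frac\tau rI\Big)^{-1}.$$

The proof is in Appendix A-A.

*Computational considerations.* The quantities $B_jx$ and $\operatorname{tr}B_j$ can be computed one activation column at a time, with $O(k)$ scratch numbers and $O(nbr)$ operations per pass. This is the order of the tracking cost in [1]. Entries of $u$ are regenerated when needed, and all layers share the same $J+J'$ passes.

## V. Convergence Analysis

Let $\mathcal L(W)=\mathbb E_\xi\,\ell(W;\xi)$, and fix matrices $\Sigma_l\succ0$. Write $\|D\|_\Sigma^2=\sum_l\|D_l\|_{\Sigma_l}^2$, and define $\|\cdot\|_{\Sigma^{-1}}$ likewise. We use four assumptions.

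- **(A1) Bounded objective gap.** $\mathcal L(W_0)-\inf\mathcal L\le\Delta_0$.
- **(A2) Activation-metric smoothness.** For all $W,W'$, we have $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_{\Sigma^{-1}}\le M\|W-W'\|_\Sigma$. Each sample loss satisfies the same inequality with a constant $M_0\ge M$.
- **(A3) Stable activation geometry.** At every $W$, the activations of layer $l$ satisfy (5) with $\Sigma_l$, $\tau_l$ and common $r,\chi,\gamma$.
- **(A4) Mini-batch oracle.** Batches are i.i.d. and losses are integrable. The noise $\Xi_l=\nabla_l\ell-\nabla_l\mathcal L$ has mean zero and $\mathbb E\,\Xi_l^\top\Xi_l\preceq\sigma_l^2\Sigma_l$. We put $\sigma^2=\sum_l\sigma_l^2$.

**Lemma V.1 (Progress in one epoch).** *Assume (A2) and (A4), and fix probes with $\|u_l\|_{\Sigma_l}\le1$. An epoch from $W$ to $W^+$ with step size $\eta=\theta/(12MN)$, $0<\theta\le1$, satisfies*
$$\sum_l\|\nabla_l\mathcal L(W)u_l\|^2\le\frac{144M}\theta\big(\mathcal L(W)-\mathbb E\mathcal L(W^+)\big)+4\theta\sigma^2+15M_0^2N^2\varepsilon^2 .$$

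The epoch is isotropic ZO descent in $N$ dimensions, and it is short enough that the gradient changes little. Appendix A-B gives the proof.

**Theorem V.2 (Least-squares upper bounds).** *Fix any spectrum and any integer $s\ge1$.*

1. *An $s$-bit method solves the spectrum in $O\big(m(n+\mathcal T(s)/\lambda_n)\big)$ iterations.*
2. *A frozen method with $O(ns)$ bits achieves the same bound.*
3. *For $1\le r<n$ and $\gamma=\operatorname{tr}\Sigma/\operatorname{tail}_r(\Sigma)$, RAP with Algorithm 1 solves the spectrum with $O(r\log(2r\gamma))$ bits. Its number of forward passes, including those for sampling, is*
$$O\Big(\big(m+\gamma(r+\log\gamma)\big)\big(r+\operatorname{tail}_r(\Sigma)/\lambda_n\big)\Big).$$

*Proof.* Here $M=M_0=1$, $\sigma=0$ and $N=m$. The iterates do not depend on $\varepsilon$, so we may let $\varepsilon\to0$ in Lemma V.1. With $\theta=1$, averaging over the probe gives
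$$\mathbb E\mathcal L(W^+)\le\Big(1-\tfrac1{72}\lambda_{\min}\big(\Sigma^{1/2}\,\mathbb E[uu^\top]\,\Sigma^{1/2}\big)\Big)\mathcal L(W).\tag{6}$$
For the matrix $P$ of Lemma IV.1,
$$\frac{\mathcal T(s)}{\lambda_{\min}(P\Sigma)}=\frac{\mathcal T(s)}{\rho_s}+\frac{\mathcal T(s)}{\lambda_n}\le n+\frac{\mathcal T(s)}{\lambda_n}.\tag{7}$$
So $O(n+\mathcal T(s)/\lambda_n)$ epochs of $m$ iterations suffice, which proves part 1.

For part 3, use Lemma IV.2 with $\chi=1$, $\tau=\operatorname{tail}_r(\Sigma)$ and $\delta=\frac12$. The batch is deterministic, so $u=\tilde u$. By (6), $O(r+\tau/\lambda_n)$ epochs suffice, and each uses $2m+J+J'$ passes.

For part 2, store $C_0n$ independent indices from Section IV-B, omitting the test on $\|g\|_\Sigma$. Each yields a $\mathcal N(0,P)$ vector with probability at least $\frac12$. There is an absolute $C_1$ such that the empirical second moment $\hat P$ of at least $C_1n$ such vectors satisfies $P/2\preceq\hat P\preceq2P$ with probability at least $0.995$ [18, Thm. 4.6.1]. For a large constant $C_0$, these inequalities therefore hold with probability at least $0.99$. If they fail, store zeros and use $P_t=0$.

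Otherwise use $P_t=\hat P$ and $\eta_t=1/(2(m+2)\mathcal T(s))$. Then $\operatorname{tr}K\le1/(m+2)$, and (3) gives
$$\operatorname{tr}V_{t+1}\le\operatorname{tr}V_t-\operatorname{tr}(KV_t)\le(1-\lambda_{\min}(K))\operatorname{tr}V_t .$$
By (7), $1/\lambda_{\min}(K)\le4(m+2)(n+\mathcal T(s)/\lambda_n)$. The stated number of iterations reduces the conditional expected loss to a fraction $0.04$ of its initial value. The overall fraction is at most $0.05$. ∎

**Theorem V.3 (Nonconvex convergence).** *Assume (A1)–(A4). Run $\mathcal E$ epochs of RAP with Algorithm 1 and the step size of Lemma V.1, and let $W^{(e)}$ be the weights at the start of epoch $e$. The run uses $\mathcal E(2N+J+J')$ forward passes and $O(r\log J+\log\chi)$ bits per layer. There is an event $\mathcal G$ of probability at least $1-2L\mathcal E\delta$ such that, with $\rho_l=\tau_l/r$,*
$$\mathbb E\Bigg[\frac{\mathbf 1_{\mathcal G}}{\mathcal E}\sum_{e=0}^{\mathcal E-1}\sum_l\big\|\nabla_l\mathcal L(W^{(e)})\big\|^2_{(\Sigma_l+\rho_lI)^{-1}}\Bigg]\le60\chi k\Big(\frac{144M\Delta_0}{\theta\mathcal E}+4\theta\sigma^2+15M_0^2N^2\varepsilon^2\Big).$$

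*Proof.* Consider a coupled run that uses $\tilde u_l$ in place of $u_l$. Let $\mathcal G$ be the event that no probe is rescaled in that run. The two runs agree on $\mathcal G$, and Lemma IV.2 with a union bound gives its probability. In the coupled run, the iterates have finite second moments by (4) and induction. Apply Lemma V.1 to each epoch, average over the probes using Lemma IV.2, and telescope. ∎

The gradient is measured by a dense damped inverse, although no matrix is stored. Sampling increases the number of passes by only a constant factor when $J+J'=O(N)$.

## VI. Memory Lower Bound

The argument has two parts. First, a short list of covariances cannot contain one with low curvature for a randomly rotated $\Sigma$. Second, within our horizon no step-size schedule compensates for high curvature.

**Lemma VI.1 (Low curvature is rare).** *Let $\Sigma=O\Lambda O^\top$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $O$ is Haar orthogonal. Fix an integer $1\le q\le n$ and a matrix $P\succeq0$ with $\|P\|_{\rm op}\le\operatorname{tr}P/q$. For every $B>0$,*
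$$\Pr\Big[\operatorname{tr}(P\Sigma)<\frac{\mathcal T(B)}{3n}\operatorname{tr}P\Big]\le2^{-qB}.$$

*Proof.* We may assume $\operatorname{tr}P=n$. Put $\rho=\rho_B$. The matrix $qP/n$ has trace $q$ and eigenvalues in $[0,1]$, so it is a convex combination of rank-$q$ projectors. Let $G\in\mathbb R^{n\times q}$ be standard Gaussian, and let $\Pi_G$ project onto its range. Rotation invariance gives $\mathbb E[GG^\top\mid\Pi_G]=n\Pi_G$. Applying Jensen's inequality twice,
$$\mathbb E\,e^{-q\operatorname{tr}(P\Sigma)/\rho}\le\mathbb E\,e^{-n\operatorname{tr}(\Pi_G\Lambda)/\rho}\le\mathbb E\,e^{-\operatorname{tr}(G^\top\Lambda G)/\rho}=\det(I+2\Lambda/\rho)^{-q/2}.$$
Since $1+x\ge2^x$ on $[0,1]$,
$$\det(I+2\Lambda/\rho)=4^B\prod_i\Big(1+\frac{\lambda_i}{\lambda_i+\rho}\Big)\ge4^B\,2^{\mathcal T(B)/\rho}.$$
Markov's inequality bounds the probability by $2^{-qB}\exp\big(\frac{q\mathcal T(B)}\rho(\frac13-\frac{\ln2}2)\big)\le2^{-qB}$. ∎

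**Lemma VI.2 (Arbitrary schedules).** *Let $m\ge4$, $V_0=I_n$ and $V_{t+1}=\mathcal S_{K_t}(V_t)$ for arbitrary $K_t\succeq0$. Suppose that an orthogonal projector $\Pi$ of rank $p\ge n/4$ and a number $\psi>0$ satisfy $\operatorname{tr}(\Pi K_t)\le\psi\operatorname{tr}K_t$ for all $t<T$. If $T\le\frac{mn}{640}\min\{1/\psi,m\}$, then $\operatorname{tr}V_T\ge n/16$.*

*Proof.* Let $V\succeq0$ and $a=\operatorname{tr}(KV)>0$. Expanding $(V-\frac{ma}2I)K(V-\frac{ma}2I)\succeq0$ and substituting in (3) gives
$$\mathcal S_K(V)\succeq V-\frac2{ma}VKV+\frac{ma}2K.\tag{8}$$
Write $\kappa_t=\operatorname{tr}K_t$, and suppose for contradiction that $\operatorname{tr}V_T<n/16$. Then $\det V_T\le1$.

*Step 1: the determinant limits the total step size.* Let $V\succ0$ and $K\ne0$. Conjugating (8) by $V^{-1/2}$ turns its right side into $(I-\frac2mQ)+Y$, where
$$Q=V^{1/2}KV^{1/2}/a,\qquad Y=\tfrac{ma}2V^{-1/2}KV^{-1/2}.$$
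The matrix $Q$ is positive semidefinite with trace one. Hence $0\prec I-\frac2mQ\preceq I$ and $\det(I-\frac2mQ)\ge1-\frac2m$. By Cauchy–Schwarz,
$$\operatorname{tr}Y=\tfrac m2\operatorname{tr}(KV)\operatorname{tr}(KV^{-1})\ge\tfrac m2(\operatorname{tr}K)^2.$$
For $0\prec Z\preceq I$ we have $\det(Z+Y)\ge(1+\operatorname{tr}Y)\det Z$. By induction, every $V_t$ is positive definite and
$$\det V_{t+1}\ge\big(1-\tfrac2m\big)\big(1+\tfrac m2\kappa_t^2\big)\det V_t .$$
This also holds when $K_t=0$. Taking logarithms gives $\sum_t\ln(1+\frac m2\kappa_t^2)\le4T/m$.

Let $z=\min\{1,\kappa\}$. Either $z\le2/m$, or $\frac m2\kappa^2\ge z$ and therefore $z\le2\ln(1+\frac m2\kappa^2)$. It follows that
$$\sum_{t<T}\min\{1,\kappa_t\}\le10T/m.\tag{9}$$

*Step 2: this budget cannot remove the error on the range of $\Pi$.* We construct matrices $X_t$ with $X_0=\Pi$ and $X_t^\top X_t\preceq V_t$, whose operator and Frobenius norms do not increase. Since $\mathcal S_K$ preserves order, it suffices to ensure $X_{t+1}^\top X_{t+1}\preceq\mathcal S_{K_t}(X_t^\top X_t)$. Put $a_t=\operatorname{tr}(X_tK_tX_t^\top)$.

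If $\kappa_t\le1$, set $X_{t+1}=X_t(I-K_t)$, which is admissible by (3). Since $K_t^2\preceq K_t$, we have $\|X_{t+1}\|_F^2\le\|X_t\|_F^2-a_t$. Cauchy–Schwarz gives
$$\langle X_t-X_{t+1},\Pi\rangle\le\sqrt{a_t\operatorname{tr}(\Pi K_t)}\le\sqrt{a_t\psi\kappa_t}.$$

If $\kappa_t>1$ and $a_t=0$, then $X_tK_t=0$ and we set $X_{t+1}=X_t$. If $\kappa_t>1$ and $a_t>0$, let $Q_t=X_tK_tX_t^\top/a_t$ and set $X_{t+1}=(I-\frac2mQ_t)X_t$. This is admissible by (8), because $(I-\frac2mQ_t)^2\preceq I-\frac2mQ_t$. As $\operatorname{tr}Q_t=1$ and $\|X_t\|_{\rm op}\le1$, we get $\langle X_t-X_{t+1},\Pi\rangle\le2/m$.

Over the steps with $\kappa_t\le1$, the $a_t$ sum to at most $p$. By (9), there are at most $10T/m$ other steps. Summing, and using (9) and $T\le\frac{mp}{160}\min\{1/\psi,m\}$,
$$p-\langle X_T,\Pi\rangle\le\sqrt{\frac{10p\psi T}m}+\frac{20T}{m^2}\le\frac p4+\frac p8 .$$
Thus $\operatorname{tr}V_T\ge\|X_T\|_F^2\ge\langle X_T,\Pi\rangle^2/p\ge p/4\ge n/16$, a contradiction. ∎

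**Theorem VI.3 (Memory–iteration lower bound).** *Let $m\ge4$, and let an $s$-bit method solve a spectrum in $T$ iterations. Let $1\le q\le n$ be an integer for which one of the following holds:*

- *(a) every $P_t$ used satisfies $\|P_t\|_{\rm op}\le\operatorname{tr}P_t/q$;*
- *(b) every run uses at most $h$ distinct matrices $P_t$, and $h(q-1)\le n/4$.*

*Then*
$$T>\frac m{2560}\min\Bigg\{n+\frac1{\lambda_{\rm med}}\,\mathcal T\Big(\frac{s+\log_2(m^2n)}q\Big),\ mn\Bigg\}.$$
*Every method admits $q=1$, and every frozen method admits $q=\lfloor n/4\rfloor+1$.*

*Proof.* Suppose that $T$ is at most the displayed value, and put $B=(s+\log_2(m^2n))/q$. Draw $\Sigma$ as in Lemma VI.1. Let $b=n$, $A=\sqrt n\,\Sigma^{1/2}$ and $W^\star=Z\Sigma^{-1/2}$, where $Z$ is an independent matrix with i.i.d. $\mathcal N(0,1/m)$ entries. Then $V_0=I$ and $\mathbb E\mathcal L(W_0)=n/2$.

Given the tape, the decoder can produce at most $2^sT$ matrices $P$, and this list is independent of $\Sigma$. We assign to each a matrix $P^\flat\preceq P$. In case (a), let $P^\flat=P$ if $P$ obeys the stated inequality, and $P^\flat=0$ otherwise. In case (b), obtain $P^\flat$ by lowering the $q-1$ largest eigenvalues of $P$ to its $q$-th largest. In both cases $\|P^\flat\|_{\rm op}\le\operatorname{tr}P^\flat/q$. By Lemma VI.1, outside an event of probability at most $2^sT\,2^{-qB}\le1/2560$,
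$$\operatorname{tr}(P_t^\flat\Sigma)\ge\frac{\mathcal T(B)}{3n}\operatorname{tr}P_t^\flat\qquad\text{for all }t<T.\tag{10}$$

Fix $\Sigma$ and a tape for which (10) holds. Let $\Pi$ project onto the vectors $v$ in the span of the last $\lceil n/2\rceil$ eigenvectors of $\Sigma$ that satisfy $(P_t-P_t^\flat)\Sigma^{1/2}v=0$ for all $t<T$. These conditions are vacuous in case (a), and have total rank at most $h(q-1)\le n/4$ in case (b). Hence $\operatorname{rank}\Pi\ge n/4$. Since $\Sigma^{1/2}\Pi\Sigma^{1/2}\preceq\lambda_{\rm med}I$,
$$\operatorname{tr}(\Pi K_t)=\eta_t\operatorname{tr}\big(\Sigma^{1/2}\Pi\Sigma^{1/2}P_t^\flat\big)\le\eta_t\lambda_{\rm med}\operatorname{tr}P_t^\flat\le\frac{3n\lambda_{\rm med}}{\mathcal T(B)}\operatorname{tr}K_t .$$
We may therefore take $\psi=\min\{1,3n\lambda_{\rm med}/\mathcal T(B)\}$. Then $n/\psi\ge\frac14(n+\mathcal T(B)/\lambda_{\rm med})$, so Lemma VI.2 applies. Averaging over $\Sigma$ and the tape gives
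$$\mathbb E\mathcal L(W_T)\ge\frac{2559}{2560}\cdot\frac n{32}>\frac n{40}=\frac{\mathbb E\mathcal L(W_0)}{20}.$$
So the method fails on some instance. ∎

Call PAMS *attenuating* if its retained eigenvalue estimates plus the damping are all at least $1$. Before trace normalization, its covariance then lies between $I-U_tU_t^\top$ and $I$, where $U_t$ is the tracked $n\times r$ basis. Condition (a) holds with $q=n-r$. Keeping the whole complement isotropic at every iteration thus multiplies the required bits by $n-r$, however the subspace is encoded. The next corollary limits PAMS even at infinite precision.

**Corollary VI.4 (Rank-$r$ PAMS).** *Let $m\ge4$ and $1\le r<n$. With any tracker and step sizes that depend only on $A$, $t$ and the tape, attenuating rank-$r$ PAMS needs more than $\frac m{640}\min\{\operatorname{tail}_r(\Sigma)/\lambda_{\rm med},\,mn\}$ iterations to solve a spectrum.*

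*Proof.* Absorb the trace normalization into $\eta_t$, and let $\Pi$ project onto the last $\lceil n/2\rceil$ eigenvectors. Then $\operatorname{tr}(\Pi K_t)\le\eta_tn\lambda_{\rm med}$. Ky Fan's principle gives $\operatorname{tr}K_t\ge\eta_t\operatorname{tail}_r(\Sigma)$. Apply Lemma VI.2 with $W^\star$ drawn as above. ∎

Suppose $r\le n/2$, $\lambda_{\rm med}=O(\lambda_n)$, $\operatorname{tail}_r(\Sigma)=O(mn\lambda_n)$ and $m\ge\gamma(r+\log\gamma)$. Then Theorem V.2(3) is within a constant factor of this bound. In that range, $O(r\log(2r\gamma))$ bits achieve whatever attenuating PAMS can achieve with $nr$ real numbers.

## VII. Examples

### A. Spiked Spectra

Let $r\le n/2$ eigenvalues equal $\mu n/r$, with $\mu\ge1$, and let the others equal $1$. Definition (1) gives $4^s\ge(1+\lambda_1/\rho_s)^r$, and hence
$$\mathcal T(s)\ge\mu n\,4^{-s/r}.$$
Conversely, $\rho=n/r$ gives residual trace at most $2n$ and corresponds to at most $\frac r2\log_2(1+\mu)+r$ bits.

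Fix a sufficiently large absolute constant $C$, and let $m>2560C$. By Theorems V.2 and VI.3, the least number of bits that solves this spectrum in $Cmn$ iterations is
$$\frac r2\log_2\mu\ \pm\ O\big(r+\log(mn)\big).$$
No amount of memory improves on order $mn$ iterations.

For $m=n$ and $r=\mu=\sqrt n$, the threshold is $(\frac14+o(1))\sqrt n\log_2n$ bits, while the frozen threshold is $\Theta(n^{3/2}\log n)$. Algorithm 1 uses $O(\sqrt n\log n)$ bits and $O(n^2)$ passes here, so it is optimal in both resources up to constants.

### B. Power-Law Spectra

Let $m=n$ and $\lambda_i=i^{-\beta}$ for a fixed $1<\beta\le2$. For $\rho=j^{-\beta}$ with $1\le j\le3n$, comparison with integrals shows that the two expressions in (1) are $\Theta(j)$ and $\Theta(j^{1-\beta})$. For large $n$ and $\log_2n\le s\le n/2$, the optimal iteration count is therefore
$$\Theta\big(n^{1+\beta}s^{1-\beta}\big).$$
Throughout this range, frozen methods need $\Omega(n^{1+\beta})$ iterations. At $\beta=2$ and $s=n/2$, refreshing the same amount of memory lowers the count from order $n^3$ to order $n^2$.

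## VIII. Conclusions

For the PAMS update on least squares, in the regime where our bounds match, the speed of the damped inverse $\rho(\Sigma+\rho I)^{-1}$ costs $\frac12\log_2\det(I+\Sigma/\rho)$ bits, up to constant factors in speed and an additive logarithm in bits. The additional factor $n$ in a low-rank representation comes from serving many input directions at once, and refreshed probes remove it.

The lower bound does not cover momentum, loss-dependent geometry or step sizes, or perturbations rebuilt from live activations at every use. It also stops growing at order $m^2n$ iterations. The upper bounds are worst-case statements whose epochs can exceed practical fine-tuning budgets, and we have not evaluated RAP empirically.

## Appendix A: Deferred Proofs

### A. Proof of Lemma IV.2

Let $x_j$ be the state after pass $j$, and let $x=x_J$. Define
$$H=\mathbb E[H_j\mid S],\qquad D=\mathbb E\big[B_j\mathbf 1\{\operatorname{tr}B_j>\tfrac12\}\mid S\big],\qquad c=x^\top(H+D)x .$$
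By construction and (5),
$$\frac IJ\preceq H_j\preceq I,\qquad H\preceq\frac{S^\top\Sigma S+\tau I}{J\tau},\qquad\|Sx\|_\Sigma^2\le\chi J\tau c.\tag{11}$$

*State size.* Each pass increases $\|x_j\|$ by at most $2\sqrt k$, so all coordinates are bounded by $2J\sqrt k$. Until an abort, the accumulator is an integer of size at most $75\chi\gamma k^2J'$. Since $k$, $\gamma$ and $\ln(1/\delta)$ are at most $J$, the bit bound follows.

*Mean curvature.* Condition on $S$ and let $\mathcal A(X)=\mathbb E[(I-H_j)X(I-H_j)\mid S]$. This map is self-adjoint and order preserving, and $\mathcal A(I)\preceq I-H$. The rounding error and $\zeta_j$ together have conditional mean zero and covariance at most $\frac54I$. Hence
$$\mathbb E[xx^\top\mid S]\preceq\frac54\sum_{j<J}\mathcal A^j(I)\preceq\frac54JI.\tag{12}$$
Self-adjointness gives $\operatorname{tr}(H\mathcal A^j(I))\le\operatorname{tr}\mathcal A^j(I)-\operatorname{tr}\mathcal A^{j+1}(I)$. Telescoping yields $\mathbb E\,x^\top Hx\le\frac54k$.

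Write $\operatorname{tr}B_j=\gamma Z/J$. Given $\hat\Sigma_j$, the variable $Z$ is a nonnegative combination, with total weight at most one, of chi-squared variables with $k$ degrees of freedom. By convexity, $\mathbb Ee^{Z/4}\le2^{k/2}$. Since $Z\le3e^{Z/8}$, we get $\mathbb E[Z\mathbf 1\{Z>z\}]\le3\cdot2^{k/2}e^{-z/8}$. Taking $z=J/(2\gamma)$ and using (12) and $k\ge6$,
$$\mathbb E\,x^\top Dx\le\tfrac54J\,\mathbb E\operatorname{tr}D\le\tfrac{15}4\gamma\,2^{k/2}e^{-J/(16\gamma)}\le\delta .$$
Consequently $\mathbb Ec\le\frac54k+\frac12\le2k$ and $\mathbb E\hat c\le2+\mathbb Ec\le2k$.

*Normalization.* Given $S$ and $x\ne0$, the values $x^\top H_jx/\|x\|^2$ in Step 3 are i.i.d. and lie in $[1/J,1]$. By the multiplicative Chernoff bound, their average falls below half their mean with probability at most $e^{-J'/(8J)}\le\delta$. Markov's inequality gives $\Pr[x^\top Dx>2]\le\delta/2$. Outside these two events, $2\hat c\ge2+x^\top Hx\ge c$, and (11) yields $\|u\|_\Sigma\le1$. For a deterministic batch, $\hat c\ge c$ always holds.

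*The sketch.* Fix $y\ne0$ and set
$$\rho=\frac\tau r,\qquad\beta=y^\top(\Sigma+\rho I)^{-1}y,\qquad v=\frac{(\Sigma+\rho I)^{-1}y}\beta,\qquad Q=y^\top S(S^\top\Sigma S+\tau I)^{-1}S^\top y .$$
Let $U$ have $d\le r+2$ orthonormal columns spanning $y$, $v$ and the top $r$ eigenvectors of $\Sigma$. Put $G=U^\top S$ and $w=G^\top(GG^\top)^{-1}U^\top v$. The inverse-Wishart mean $\mathbb E(GG^\top)^{-1}=I/(k-d-1)$ gives $\mathbb E\|w\|^2\le\|v\|^2/(2r)$.

Given $G$, the vector $Sw-v$ has law $\mathcal N\big(0,\|w\|^2(I-UU^\top)\big)$. In particular, $y^\top Sw=1$. Cauchy–Schwarz and $\operatorname{tr}(\Sigma(I-UU^\top))\le\tau$ now give
$$\mathbb E\frac1Q\le\mathbb E\big[\|Sw\|_\Sigma^2+\tau\|w\|^2\big]\le\|v\|_\Sigma^2+\rho\|v\|^2=\frac1\beta .$$
By Jensen's inequality, $\mathbb E\sqrt Q\ge\sqrt\beta$.

*Coverage.* Averaging over the batches and the rounding gives
$$\mathbb E[x\mid S,\zeta_1,\dots,\zeta_J]=\sum_{j=1}^J(I-H)^{J-j}\zeta_j .$$
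For $1/J\le h\le1$, we have $\sum_{j<J}(1-h)^{2j}\ge(1-e^{-2})/(2h)\ge2/(5h)$. Khintchine's inequality [17] states that $\mathbb E|a^\top\zeta|\ge\|a\|/\sqrt2$ for a uniform sign vector $\zeta$. Together with Jensen's inequality and (11), these facts give $\mathbb E[\,|y^\top Sx|\mid S]\ge\sqrt{J\tau Q/5}$. Thus
$$\big(\mathbb E|y^\top Sx|\big)^2\ge J\tau\beta/5 .$$
Let $\tilde u^\circ$ be the value that $\tilde u$ would have without the abort rule. By (11) and Cauchy–Schwarz,
$$\mathbb E(y^\top\tilde u^\circ)^2\ge\mathbb E\frac{(y^\top Sx)^2}{\chi J\tau(2\hat c+c)}\ge\frac{(\mathbb E|y^\top Sx|)^2}{6k\chi J\tau}\ge\frac\beta{30\chi k}.$$
By (12), $\mathbb E(y^\top Sx)^2\le\frac54Jk\|y\|^2$. The abort event therefore contributes at most
$$\frac{\frac54Jk\|y\|^2}{2\chi J\tau\cdot75\chi\gamma k^2}=\frac{\|y\|^2}{120\chi^2\gamma\tau k}\le\frac\beta{60\chi k},$$
where the last step uses $\Sigma+\rho I\preceq2\chi\gamma\tau I$. Subtracting gives $\mathbb E(y^\top\tilde u)^2\ge\beta/(60\chi k)$. ∎

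### B. Proof of Lemma V.1

For $v=(v_1,\dots,v_L)\in\mathbb R^N$, let $\phi(v)=\mathcal L(\{W_l+v_lu_l^\top\})$. The displacement has $\Sigma$-norm at most $\|v\|$. Hence $\phi$ is $M$-smooth and its sample versions are $M_0$-smooth. By (A4), their gradient variance is at most $\sigma^2$.

The epoch is the iteration $v^{j+1}=v^j-\eta\hat g_j$ from $v^0=0$, with standard Gaussian directions. Write $g_j=\nabla\phi(v^j)$, so that the quantity to be bounded is $\|g_0\|^2$. Set
$$\omega=M_0^2N^2\varepsilon^2,\qquad\nu=\sigma^2+2\omega,\qquad\Gamma=\frac1N\sum_{j<N}\mathbb E\|g_j\|^2,\qquad\mathcal D=\phi(0)-\mathbb E\phi(v^N).$$
Let $\mathbb E_j$ denote expectation given the past. By (4), $\|\mathbb E_j\hat g_j-g_j\|^2\le\omega$ and $\mathbb E_j\|\hat g_j\|^2\le6N(\|g_j\|^2+\nu)$. Smoothness and $3M\eta N=\theta/4$ give
$$\mathbb E_j\phi(v^{j+1})\le\phi(v^j)-\frac\eta2\|g_j\|^2+\frac\eta2\omega+\frac{\eta\theta}4\big(\|g_j\|^2+\nu\big).$$
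Summing over the epoch, we obtain
$$\Gamma\le48M\mathcal D/\theta+2\omega+\theta\nu.\tag{13}$$

Next, split $v^j$ into a sum of conditional means and a martingale. For $j\le N$,
$$\mathbb E\|v^j\|^2\le2\eta^2N\sum_{i<N}\mathbb E\|\mathbb E_i\hat g_i\|^2+2\eta^2\sum_{i<N}\mathbb E\|\hat g_i\|^2\le\eta^2N^2(16\Gamma+4\omega+12\nu).$$
Averaging the inequality $\|g_0\|^2\le2\|g_j\|^2+2M^2\|v^j\|^2$ over $j<N$ yields
$$\|g_0\|^2\le2\Gamma+\frac{\theta^2}{72}(16\Gamma+4\omega+12\nu)\le3\Gamma+\omega+\theta\nu .$$
Substituting (13) gives $\|g_0\|^2\le144M\mathcal D/\theta+4\theta\sigma^2+15\omega$. ∎
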